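# Kernels, bandwidths and dimensions in the central limit theorem for the Beran-weighted empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopez (2011) estimates the joint distribution of covariates and a right-censored response by inverting Beran's kernel estimator of the censoring distribution. He proves a central limit theorem when the smoothing is one-dimensional. We determine the kernels, bandwidths $h$ and dimensions $d$ for which this theorem is true. We consider continuous times, bounded integrands supported away from the tail and from the boundary of the design, bounded even kernels with compact support, and $h\to0$ with $nh^d/\log n\to\infty$. Besides its smoothing bias, the estimator has a bias term of order $(nh^d)^{-r}$. The exponent $r$ depends only on the kernel and can only be 1, 2, 3 or $\infty$, the last value characterizing uniform kernels. For a kernel of order $\nu$, the theorem holds for all smooth laws if and only if $h^\nu+h^2(nh^d)^{-1}+(nh^d)^{-r}=o(n^{-1/2})$. Among nonnegative kernels, only the uniform ones work in dimension three, and none works in higher dimension. Some kernel and bandwidth work for all laws of Hölder smoothness $s$ if and only if $s>d/2$ when $d\le3$, and $s>\max(3d/5,d-2)$ when $d\ge4$.

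**Key words:** Right censoring; Conditional Kaplan-Meier estimator; Inverse probability weighting; Small bandwidths; Curse of dimensionality.

**Short title:** Kernels and dimension for Beran weights

## 1 Introduction

The empirical distribution function of a pair $(X,Y)$ can be adapted to right censoring of $Y$ by dividing the mass of each uncensored observation by its estimated probability of being uncensored. With Kaplan-Meier estimates of these probabilities, one obtains the estimator of Stute (1996). To let the censoring depend on the covariates, Lopez (2011) used the kernel estimator of Beran (1981) instead. He proved an i.i.d. representation and a central limit theorem (CLT) for integrals with respect to the resulting distribution function $\hat F$.

His theorem requires a smooth kernel, a bandwidth with $nh^4\to0$ and $nh^{3+\eta}/\log n\to\infty$, and a censoring mechanism which depends on $X$ through a single real variable. Lopez, Patilea and Van Keilegom (2013) allowed this variable to be estimated. For smoothing in dimension $d$, Ausset, Clémençon and Portier (2022) bounded the error of a leave-one-out version by a multiple of $n^{-1/2}+h^2+|\log h|/(nh^d)$. This bound can be of order $n^{-1/2}$ only if $d=1$.

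It is natural to ask whether these restrictions belong to the proofs or to the estimator. For which kernels, bandwidths and dimensions does $\hat F$, without any correction, satisfy Lopez's theorem?

The main contribution of this paper is an exact answer, in the framework described in the abstract and made precise in section 3.1. The answer involves a feature of the kernel $K$ other than its order or smoothness, namely the first integer $r\ge1$ such that
$$\int K(u)\{K(u)-K(0)\}^r\,du\neq0 .$$
This integer is 1, 2 or 3, unless $K$ is uniform, in which case we set $r=\infty$. Theorem 3.5 shows that, for a kernel of order $\nu$, the CLT holds for all smooth laws if and only if
$$\sqrt n\,\Big\{h^\nu+\frac{h^2}{nh^d}+\frac1{(nh^d)^r}\Big\}\to0 .$$

In dimensions two and three, the CLT therefore holds with the uniform kernel and a suitable bandwidth. It fails, for every bandwidth in our range, with the Epanechnikov kernel and with any other non-uniform nonnegative kernel which is maximal at the origin. It also fails for the leave-one-out version, whatever the kernel. When signed kernels are allowed, Theorem 3.7 gives the Hölder smoothness that must be exceeded if the CLT is to hold for all bounded integrands. For $d=1,2,3,\dots$, it is
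$$\tfrac12,\ 1,\ \tfrac32,\ \tfrac{12}5,\ 3,\ 4,\ 5,\ \dots,$$
whereas kernels with $r=1$ need more than $d$ derivatives.

Section 2 describes the estimator, earlier work and the integer $r$. Section 3 contains the main results, and section 4 applies them to regression and to missing data. Section 5 concludes, and technical proofs are gathered in section 6.

## 2 Model and estimation procedure

### 2.1 The estimator

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=\mathbf 1_{Y\le C}$. Let $F$ be the law of $(X,Y)$, and let $Z=g(X)\in\mathbb R^d$ for a known function $g$. We use Lopez's identifiability conditions, with $d$ arbitrary:
$$Y\text{ and }C\text{ are independent given }Z,\qquad \mathbb P(Y\le C\mid X,Y)=\mathbb P(Y\le C\mid Z,Y).\tag{2.1}$$
For $Z=X$, this is the usual conditional independence assumption.

By a *kernel* we mean a bounded, measurable, even function $K$ on $\mathbb R^d$ which vanishes outside the unit ball and has integral one. Put $K_{ij}=K((Z_j-Z_i)/h)$. In the absence of ties, the inverse of Beran's estimator of $\mathbb P(C\ge t\mid Z=z)$ at $(T_i,Z_i)$ is
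$$\hat w_i=\prod_{j:\,T_j<T_i,\ \delta_j=0}\Big(1+\frac{K_{ij}}{\sum_{l}K_{il}\mathbf 1_{T_l>T_j}}\Big),$$
with any convention if a denominator vanishes. Lopez's estimator is given by
$$\int\phi\,d\hat F=\frac1n\sum_{i=1}^n\delta_i\,\hat w_i\,\phi(X_i,T_i).\tag{2.2}$$
Observation $i$ enters its own denominators with weight $K(0)$. We do not require $K$ to be continuous. When $Z$ has a density, the leave-one-out version is thus the special case obtained by redefining $K(0)=0$.

### 2.2 Comparison with other approaches

The standard treatment of a statistic such as (2.2) linearizes it in the kernel estimator and bounds the quadratic remainder. This requires a rate of convergence faster than $n^{-1/4}$ (Newey, 1994), hence $nh^{2d}\to\infty$.

Without censoring, the first term beyond this approximation is well understood. It is of order $1/(nh^d)$, and combines a nonlinearity bias involving $\int K^2$ with a leave-in bias involving $K(0)$. See Ichimura and Linton (2005), Cattaneo, Crump and Jansson (2013) and Cattaneo and Jansson (2018), where such terms are removed analytically, by the jackknife or by the bootstrap. Our case $r=1$ is the censored counterpart of these results. To find the exact range of the CLT, we must control all powers of $1/(nh^d)$, together with their interaction with smoothing.

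We use three classical ideas. The first is that the Kaplan-Meier estimator has exponentially small bias away from the tail (Gill, 1980; Stute, 1994). This explains the role of uniform kernels, for which $\hat w_i$ is a Kaplan-Meier weight computed in a window. The second is to compute the mean of a sum by deleting one observation, as in Chen (1975). The third is to control fluctuations through the effect of one observation (Efron and Stein, 1981).

Our negative results concern the estimator (2.2) only. Doubly robust estimators (Westling et al., 2024) and, for missing data, higher-order influence function estimators (Liu et al., 2017) obey different conditions.

### 2.3 The flatness of a kernel

The *order* $\nu$ of $K$ is the smallest degree $|a|\ge1$ of a monomial with $\int u^aK(u)du\ne0$. It is even. It is finite, since otherwise the Fourier transform of $K$ would be constant. Define
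$$\mu_j=\int K(u)\{K(u)-K(0)\}^j\,du,\qquad r=\inf\{j\ge1:\mu_j\ne0\}.$$
We call $r$ the *flatness* of $K$. We call $K$ *uniform* if $K(u)\in\{0,K(0)\}$ for almost every $u$.

**Lemma 2.1**

(i) *We have $r\in\{1,2,3,\infty\}$, and $r=\infty$ if and only if $K$ is uniform.*

(ii) *If $K$ is nonnegative and not uniform, then $r\le2$, with equality if and only if $K(0)=\int K^2$. If moreover $K\le K(0)$, then $r=1$.*

(iii) *If $K(0)=0$, then $r=1$.*

(iv) *There are $C^\infty$ kernels of arbitrarily large order with $r=3$.*

**Proof.** For a uniform kernel, $\mu_j=0$ for all $j\ge1$. Conversely,
$$\mu_3+K(0)\mu_2=\int K^2\{K-K(0)\}^2,$$
so $\mu_2=\mu_3=0$ forces $K$ to be uniform. This proves (i). Under the conditions of (ii) we have $\mu_2>0$, and also $\mu_1<0$ if $K\le K(0)$. The remaining claims of (ii) and (iii) follow from $\mu_1=\int K^2-K(0)$. Part (iv) is proved in section 6.1. ■

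For the Epanechnikov kernel on the line, $\mu_1=-3/20$. Leaving one observation out changes this to $3/5$.

## 3 Asymptotic properties

After listing the assumptions, we compute the expectation of the weights in section 3.2 and derive an i.i.d. representation in section 3.3. Sections 3.4 and 3.5 give the necessary and sufficient conditions.

### 3.1 Assumptions

Fix a real number $\tau$, a compact set $\mathcal Z\subset\mathbb R^d$ with nonempty interior, and a bounded open set $\mathcal U\supset\mathcal Z$.

**Assumptions on the model.**

**Assumption 1** *Condition (2.1) holds, and $Z$ has a density $f$ on $\mathcal U$. For $z\in\mathcal U$, the functions*
$$N(t,z)=f(z)\,\mathbb P(T\le t,\delta=0\mid Z=z),\qquad R(t,z)=f(z)\,\mathbb P(T>t\mid Z=z)$$
*are continuous in $t\le\tau$. Moreover, $\rho:=\frac12\inf_{z\in\mathcal U}R(\tau,z)>0$.*

**Assumption 2 (smoothness $s>0$)** *The functions $N(t,\cdot)$ and $R(t,\cdot)$, $t\le\tau$, form a bounded subset of the Hölder space $C^s(\mathcal U)$.*

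Here $C^s$ consists of the functions with bounded derivatives up to order $k=\lceil s\rceil-1$, those of order $k$ being Hölder continuous with exponent $s-k$. A law is *smooth* if it satisfies Assumptions 1 and 2 for every $s$.

**Assumption on the bandwidth.**

**Assumption 3** *The kernel is fixed, $h=h_n\to0$ is nonrandom, and $m:=nh^d$ satisfies $m/\log n\to\infty$.*

**The family of functions.** Let $\mathcal B$ be the set of measurable functions $\phi(x,y)$ with $|\phi|\le1$ which vanish unless $g(x)\in\mathcal Z$ and $y\le\tau$. A uniformly bounded, pointwise measurable class is *of VC type* if its $L^2(Q)$ covering numbers are at most $A\varepsilon^{-V}$, for all $\varepsilon\le1$ and all probability measures $Q$.

The truncation is the same as in Lopez (2011). He allows atoms and square integrable envelopes, which we do not. On the other hand, we need no smoothness of $\phi$ or $K$.

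Throughout, $n$ is large, and $M,c$ denote positive constants which may depend on the law and on $K$. For functions on $(-\infty,\tau]$, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_V$ is the supremum norm plus the total variation. The $L^q$ norm of a random variable is $\|\cdot\|_q$. If $a$ and $b$ have bounded variation, one of them is continuous, and $b(-\infty)=0$, integration by parts gives
$$\Big|\int_{-\infty}^ta\,db\Big|\le\|a\|_V\|b\|_\infty.\tag{3.1}$$

### 3.2 The expectation of the weights

We fix $z\in\mathcal Z$ and usually omit it from the notation. All bounds are uniform in $z$. For complex $\zeta$ with $|\zeta|\le\rho/2$, put
$$W(t,\zeta)=\exp\int_{-\infty}^t\frac{dN}{\zeta+R},\qquad w(t)=W(t,0).$$
Then $1/w(t,z)=\mathbb P(C\ge t\mid Z=z)$. Hence (2.1) gives
$$E[\delta\,w(T,Z)\phi(X,T)]=\int\phi\,dF,\qquad\phi\in\mathcal B.\tag{3.2}$$
In integrals with respect to $F$, functions of $(t,z)$ are evaluated at $(y,g(x))$.

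Define $\gamma_j(t,z)$ by
$$\sum_{j\ge1}\gamma_j(t)\,\zeta^{j-1}=\int_{-\infty}^t\frac{W(\cdot,\zeta)}{w}\,\frac{dN}{R(\zeta+R)} .$$
For instance, $\gamma_1(t)=\int_{-\infty}^tR^{-2}dN$. Both $W(\cdot,-\zeta)/w$ and $1/(R-\zeta)$ have nonnegative Taylor coefficients, so
$$(-1)^{j-1}\gamma_j(t)\ge\int_{-\infty}^tR^{-j-1}dN.\tag{3.3}$$

For a function $a$ of $z$ and $j\ge0$, write
$$a^{[j]}(z)=\int K(u)\{K(u)-K(0)\}^ja(z+hu)\,du .$$
The smoothed weight is $w_h=\exp\Lambda_h$, where $\Lambda_h(t)=\int_{-\infty}^tdN^{[0]}/R^{[0]}$. Taylor's formula and (3.1) give
$$\|w_h-w\|_\infty\le Mh^{s\wedge\nu}.\tag{3.4}$$

Now take a subsample of size $n-1$ or $n-2$. Put $\xi_j=K((Z_j-z)/h)/m$ and $\xi_0=K(0)/m$. With sums and products over the subsample, define
$$\hat N(t)=\sum_j\xi_j(1-\delta_j)\mathbf 1_{T_j\le t},\qquad\hat R(t)=\sum_j\xi_j\mathbf 1_{T_j>t},$$
$$\Pi(t,\zeta)=\prod_{j:\,T_j\le t,\ \delta_j=0}\Big(1+\frac{\xi_j}{\zeta+\hat R(T_j)}\Big).$$
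If $Z_i\in\mathcal Z$ and $T_i\le\tau$, then $\hat w_i=\Pi(T_i,\xi_0)$ almost surely, with $z=Z_i$ and observation $i$ deleted. Finally, let
$$\mathcal E=\Big\{\sum_j|\xi_j|\le M_0,\ \inf_{t\le\tau}\hat R(t)\ge\rho\Big\},$$
$$\Delta=\|\hat N-N\|_\infty+\|\hat R-R\|_\infty+m^{-1},\qquad\varepsilon_n=m^{-1/2}+h^{s\wedge1}.$$
The next lemma is proved in section 6.2.

**Lemma 3.1** *Let Assumptions 1 to 3 hold, and let $M_0$ be large enough.*

(i) *We have $\mathbb P(\mathcal E^c)\le Me^{-cm}$, and $\|\Delta\|_q\le M_q\varepsilon_n$ for every $q\ge2$.*

(ii) *On $\mathcal E$, $\Pi$ is analytic in $\zeta$ for $|\zeta|\le\rho/2$, and*
$$\|\Pi(\cdot,\zeta)\|_V+\|1/\Pi(\cdot,\zeta)\|_\infty\le M,\qquad\|\Pi(\cdot,\zeta)-W(\cdot,\zeta)\|_\infty\le M\Delta .$$
*The first bound remains true if one observation is added or deleted.*

By Assumption 3, $e^{-cm}$ is smaller than any negative power of $n$. The mean weight of an observation at $(t,z)$ is therefore described by
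$$v(t,z)=E[\mathbf 1_{\mathcal E}\,\Pi(t,\xi_0)],$$
computed from a subsample of size $n-1$.

**Theorem 3.2** *Under Assumptions 1 to 3, the following hold uniformly in $t\le\tau$ and $z\in\mathcal Z$.*

(a) *If $r=\infty$, then $v=w_h+O(n^{-1})$.*

(b) *If $r<\infty$, then*
$$\frac v{w_h}=1+\frac{\mu_r}{m^r}\{\gamma_r+o(1)\}+O\Big(\frac{h^{s\wedge2}}m+\frac1n\Big).$$

(c) *If $(T,\delta)$ is independent of $Z$, then $w_h=w$ and*
$$\frac vw=1+\sum_{j\ge1}\frac{f^{[j]}}{f^{[0]}}\frac{\gamma_{j,n}}{m^j}+O(n^{-1}),$$
*where $|\gamma_{j,n}|\le M^j$, and $\gamma_{j,n}\to\gamma_j$ uniformly for each $j$.*

**Proof.** *Step 1: two expressions for $v$.* On $\mathcal E$, we may write $\Pi$ as the sum of its jumps. We may also multiply it by $1=\sum_j\xi_j\mathbf 1_{T_j>t}/\hat R(t)$. Let the superscript $(j)$ denote deletion of observation $j$. Before time $T_j$, this observation affects $\Pi$ only by adding $\xi_j$ to each denominator. The two operations therefore give, almost surely,
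$$\Pi(t,\xi_0)=1+\sum_j\xi_j(1-\delta_j)\mathbf 1_{T_j\le t}\frac{\Pi^{(j)}(T_j,\xi_0+\xi_j)}{\xi_0+\hat R^{(j)}(T_j)},$$
$$\Pi(t,\xi_0)=\sum_j\xi_j\mathbf 1_{T_j>t}\frac{\Pi^{(j)}(t,\xi_0+\xi_j)}{\xi_j+\hat R^{(j)}(t)} .$$
The $j$-th summands are bounded on $\mathcal E\cup\mathcal E^{(j)}$. In taking expectations, we may thus replace $\mathcal E$ by $\mathcal E^{(j)}$, at a total cost $O(ne^{-cm})$.

For a subsample of size $n-2$ and $|\zeta-\xi_0|\le\rho/4$, define
$$A(t,\zeta)=E\Big[\mathbf 1_{\mathcal E}\frac{\Pi(t,\xi_0+\zeta)}{\xi_0+\hat R(t)}\Big],\qquad B(t,\zeta)=E\Big[\mathbf 1_{\mathcal E}\frac{\Pi(t,\xi_0+\zeta)}{\zeta+\hat R(t)}\Big].$$
Condition on observation $j$, and put $\xi=K((Z-z)/h)/m$. Since $E|\xi|=O(1/n)$, we obtain
$$v(t)=1+nE[\xi(1-\delta)\mathbf 1_{T\le t}A(T,\xi)]+O(n^{-1}),\tag{3.5}$$
$$v(t)=nE[\xi\,\mathbf 1_{T>t}B(t,\xi)]+O(n^{-1}).\tag{3.6}$$

*Step 2: expansion around $\xi_0$.* Write $A(t,\zeta)=\sum_{j\ge0}A_j(t)(\zeta-\xi_0)^j$, and similarly for $B$. Lemma 3.1 and Cauchy's formula give $\|A_j\|_V+\|B_j\|_V\le M^{j+1}$. The reason for expanding at $\xi_0$ is the exact identity $A_0=B_0$.

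As $|\xi-\xi_0|\le M/m$, the series may be integrated term by term. Up to $O(n^{-1})$, equations (3.5) and (3.6) become
$$v(t)=1+\sum_{j\ge0}m^{-j}\int_{-\infty}^tA_j\,dN^{[j]},\qquad v(t)=\sum_{j\ge0}m^{-j}B_j(t)R^{[j]}(t).$$
Integrate the second equation against $d\Lambda_h$ and subtract it from the first. The terms with $j=0$ cancel, because $A_0=B_0$ and $R^{[0]}d\Lambda_h=dN^{[0]}$. Hence
$$v(t)=1+\int_{-\infty}^tv\,d\Lambda_h+\sum_{j\ge1}m^{-j}\int_{-\infty}^t\big(A_j\,dN^{[j]}-B_jR^{[j]}d\Lambda_h\big)+O(n^{-1}).$$
The function $\Lambda_h$ is continuous, with $\|\Lambda_h\|_V\le M$. Solving this linear equation, and applying Gronwall's inequality to the remainder, we get
$$\frac v{w_h}=1+\sum_{j\ge1}\frac{e_j}{m^j}+O(n^{-1}),\qquad e_j(t)=\int_{-\infty}^t\frac{A_j\,dN^{[j]}-B_jR^{[j]}d\Lambda_h}{w_h}.\tag{3.7}$$
For a uniform kernel, $N^{[j]}=R^{[j]}=0$ for all $j\ge1$. This proves (a).

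*Step 3: the coefficients.* Put
$$\gamma_{j,n}(t)=\int_{-\infty}^tw_h^{-1}(A_j-B_j)\,dN^{[0]},$$
so that $|\gamma_{j,n}|\le M^j$. We have
$$A(t,\zeta)-B(t,\zeta)=(\zeta-\xi_0)\,E\Big[\mathbf 1_{\mathcal E}\frac{\Pi(t,\xi_0+\zeta)}{\{\xi_0+\hat R(t)\}\{\zeta+\hat R(t)\}}\Big].$$
By Lemma 3.1, the last expectation converges uniformly to $W(t,\zeta)/[R(t)\{\zeta+R(t)\}]$. Cauchy's formula, (3.1) and (3.4) then show that $\gamma_{j,n}\to\gamma_j$ uniformly.

Since $K\{K-K(0)\}^j$ is even, Taylor's formula gives
$$\|N^{[j]}-\mu_jN^{[0]}\|_\infty+\|R^{[j]}-\mu_jR^{[0]}\|_\infty\le M^jh^{s\wedge2}.$$
By (3.1), $|e_j-\mu_j\gamma_{j,n}|\le M^jh^{s\wedge2}$. Inserting this in (3.7) proves (b).

In case (c), $N^{[j]}=(f^{[j]}/f)N$ and $R^{[j]}=(f^{[j]}/f)R$ for all $j\ge0$. Hence $w_h=w$ and $e_j=(f^{[j]}/f^{[0]})\gamma_{j,n}$. ■

### 3.3 An i.i.d. representation

For $\phi\in\mathcal B$, let $\bar\phi(t,z)=E[\phi(X,Y)\mathbf 1_{Y>t}\mid Z=z]$. For $z\in\mathcal Z$, put
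$$\eta_\phi(z;O)=f(z)\Big\{\frac{(1-\delta)\mathbf 1_{T\le\tau}\,\bar\phi(T,z)}{R(T,z)}-\int_{-\infty}^{T\wedge\tau}\frac{\bar\phi(t,z)N(dt,z)}{R(t,z)^2}\Big\}.$$
Both $\bar\phi$ and $\eta_\phi$ are taken to be zero for $z\notin\mathcal Z$. The influence function found by Lopez (2011) is, before centering,
$$\psi_\phi(O)=\delta\,w(T,Z)\phi(X,T)+\eta_\phi(Z;O).$$
The second term has mean zero given $Z$, so $E\psi_\phi=\int\phi\,dF$.

**Theorem 3.3** *Let Assumptions 1 to 3 hold, and put $b_n(\phi)=\int\phi\,(v/w-1)\,dF$. For each $\phi\in\mathcal B$,*
$$\int\phi\,d\hat F=\frac1n\sum_{i=1}^n\psi_\phi(O_i)+b_n(\phi)+o_P(n^{-1/2}).\tag{3.8}$$
*If $n^\epsilon\le m\le n^{1-\epsilon}$ for some $\epsilon>0$, this holds uniformly over any class $\mathcal F\subset\mathcal B$ of VC type. Moreover, uniformly over $\mathcal B$,*
$$b_n(\phi)=\int\phi\Big(\frac{w_h}w-1\Big)dF+\frac{\mu_r}{m^r}\Big\{\int\phi\,\gamma_r\,dF+o(1)\Big\}+O\Big(\frac{h^{s\wedge2}}m\Big)+O\Big(\frac1n\Big).\tag{3.9}$$
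*The first term is $O(h^{s\wedge\nu})$. The second and third terms are absent if $r=\infty$.*

For the proof, let $w_i^*=\hat w_i$ if $\hat w_i$ is well defined and $|\hat w_i|$ does not exceed the constant in Lemma 3.1(ii). Let $w_i^*=0$ otherwise. Put
$$S(\phi)=\sum_i\delta_iw_i^*\phi(X_i,T_i),\qquad\eta_{\phi,h}(O)=\int K(u)\,\eta_\phi(Z+hu;O)\,du,$$
$$U(\phi)=S(\phi)-\sum_i\{\delta_iw(T_i,Z_i)\phi(X_i,T_i)+\eta_{\phi,h}(O_i)\}.$$
The following bound is proved in section 6.3.

**Lemma 3.4** *Under Assumptions 1 to 3, for every $q\ge2$,*
$$\sup_{\phi\in\mathcal B}\|U(\phi)-EU(\phi)\|_q\le M_q\sqrt n\,\varepsilon_n .$$

**Proof of Theorem 3.3.** Expansion (3.9) follows from Theorem 3.2 and (3.4).

By Lemma 3.1, outside an event of probability $O(ne^{-cm})$, we have $\int\phi\,d\hat F=S(\phi)/n$ for all $\phi\in\mathcal B$. Conditioning on $O_1$ and using (3.2) gives
$$ES(\phi)/n=\int\phi\,dF+b_n(\phi)+O(e^{-cm}).$$
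Let $D_\phi(O)=\eta_{\phi,h}(O)-\eta_\phi(Z;O)$. Up to negligible terms, the remainder in (3.8) is
$$\frac{U(\phi)-EU(\phi)}n+\frac1n\sum_i\{D_\phi(O_i)-ED_\phi\}.\tag{3.10}$$

For fixed $\phi$, Lemma 3.4 handles the first term. For the second, $D_\phi$ is bounded, and (3.1) gives
$$|\eta_\phi(z';O)-\eta_\phi(z;O)|\le M\{\|\bar\phi(\cdot,z')-\bar\phi(\cdot,z)\|_\infty+h^{s\wedge1}\}\quad\text{if }\|z'-z\|\le h.$$
The map $z\mapsto\bar\phi(\cdot,z)$ is bounded, measurable and compactly supported. By Assumption 1, it takes values in the separable space of continuous functions on $[-\infty,\tau]$. Translation is continuous in the $L^1$ space of such maps, and $f$ is bounded on $\mathcal U$. Hence $E|D_\phi|\to0$, so $ED_\phi^2\to0$, and (3.8) follows.

For uniformity, we use a consequence of Proposition 2.1 in Giné and Guillou (2001). If classes $\mathcal G_n$ are uniformly bounded and of VC type with fixed constants, and $\sup_{a\in\mathcal G_n}Ea^2\to0$, then the centered sample means are $o_P(n^{-1/2})$ uniformly over $\mathcal G_n$.

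This applies to $\{D_\phi:\phi\in\mathcal F\}$. Indeed, $D_\phi(O)$ is the integral of $\phi$ against a signed measure depending on $O$ and $h$, of total variation at most $M$. By Jensen's inequality, the class is of VC type with constants free of $n$. Also $E|D_\phi-D_{\phi'}|\le M\int|\phi-\phi'|dF$, and $\mathcal F$ is totally bounded in $L^1(F)$. Thus $ED_\phi^2\to0$ uniformly over $\mathcal F$.

For the first term of (3.10), take an $n^{-2}$-net of $\mathcal F$ in $L^1(F)$. Its size is polynomial in $n$, while $\varepsilon_n$ is now bounded by a negative power of $n$. Lemma 3.4 with $q$ large shows that $|U-EU|=o_P(\sqrt n)$ uniformly over the net. If $\phi'$ is a net point nearest to $\phi$, then $|\eta_{\phi,h}-\eta_{\phi',h}|\le Mh^{-d}n^{-2}$. Therefore
$$|U(\phi)-U(\phi')|\le M\sum_i|\phi-\phi'|(X_i,Y_i)+M.$$
The right side has bounded expectation. By the result just quoted, it is $o_P(\sqrt n)$ uniformly in $\phi$. ■

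### 3.4 Necessary and sufficient conditions for the central limit theorem

Say that a pair $(K,h)$ satisfying Assumption 3 is *valid* for a class of laws if, for each of these laws and each $\phi\in\mathcal B$,
$$\sqrt n\int\phi\,d(\hat F-F)\Rightarrow\mathcal N(0,\operatorname{Var}\psi_\phi).$$
By (3.8), this convergence is equivalent to $\sqrt n\,b_n(\phi)\to0$, and hence to Lopez's i.i.d. representation.

**Theorem 3.5** *Under Assumption 3, $(K,h)$ is valid for all smooth laws if and only if*
$$\sqrt n\,\big(h^\nu+h^2m^{-1}+m^{-r}\big)\to0,\tag{3.11}$$
*where $m^{-\infty}=0$.*

**Proof.** Sufficiency follows from (3.9).

For necessity, shift the time axis so that $\tau=2$, and consider the following laws. Take $X=Z$, with density $f$ on $\mathcal U$ and any remaining mass outside $\mathcal U$. Let $Y$ be uniform on $(1,3)$ and independent of $(Z,C)$. Given $Z=z$, let
$$C=4\text{ with probability }\pi(z),\qquad C\text{ uniform on }(0,1)\text{ otherwise}.\tag{3.12}$$
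Assumptions 1 and 2 hold if $f$ and $f\pi$ belong to $C^s(\mathcal U)$ and $\inf_{\mathcal U} f\pi>0$. Take $\phi=\mathbf 1_{z\in\mathcal Z,\,y\le2}$, and suppose that $(K,h)$ is valid. We isolate the three terms in turn.

*The term $m^{-r}$.* Suppose that $r<\infty$. Let $\pi=1/2$ and let $f$ be constant on $\mathcal U$. By Theorem 3.2(c),
$$b_n(\phi)=\mu_rm^{-r}\Big\{\int\phi\,\gamma_r\,dF+o(1)\Big\}+O(n^{-1}).$$
The integral is nonzero by (3.3). Hence $\sqrt n\,m^{-r}\to0$.

*The term $h^2/m$, when $\nu\ge4$.* If $r=1$, there is nothing more to prove. Otherwise, let $\pi=1/2$ and $f(z)=c(1+\|z\|^2)$ on $\mathcal U$. Since $\mu_1=0$ and $\int\|u\|^2K(u)du=0$, we have
$$f^{[0]}=f,\qquad f^{[1]}=ch^2\int\|u\|^2K(u)^2du,\qquad|f^{[j]}-\mu_jf|\le M^jh^2.$$
The integral is positive, whatever the kernel. Theorem 3.2(c) gives
$$b_n(\phi)=\{c'+o(1)\}h^2/m+O(m^{-r}+n^{-1})$$
with $c'>0$. Hence $\sqrt n\,h^2/m\to0$.

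*The term $h^\nu$.* Let $c_0=1/(3\operatorname{vol}\mathcal U)$. On $\mathcal U$, take $c_0\le f\le3c_0$ and $\pi=c_0/f$. For $1\le t\le2$, we then have $w=f/c_0$ and $w_h=f^{[0]}/c_0$. For any bounded function $\varphi(z)$, it follows that
$$\int\varphi\,\phi\Big(\frac{w_h}w-1\Big)dF=\frac12\int_{\mathcal Z}\varphi\,(f^{[0]}-f)\,dz.\tag{3.13}$$
Choose $\varphi=1$ and $f(z)=2c_0+\epsilon z^a$, where $|a|=\nu$, $\int u^aK\ne0$ and $\epsilon>0$ is small. Then (3.13) is a nonzero multiple of $h^\nu$. In (3.9), the term in $m^{-r}$ is $o(n^{-1/2})$. The term in $h^2/m$ is $o(h^\nu)$ if $\nu=2$, and $o(n^{-1/2})$ if $\nu\ge4$. Hence $\sqrt n\,h^\nu\to0$. When $\nu=2$, this also gives $\sqrt n\,h^2/m\to0$. ■

For finite $r$, note that
$$\sqrt n\,m^{-r}\to0\iff\sqrt n\,h^{dr/(2r-1)}\to\infty.\tag{3.14}$$

**Corollary 3.6** *Let $K$ be a nonnegative kernel. There is a bandwidth satisfying Assumption 3 for which $(K,h)$ is valid for all smooth laws exactly in the following cases.*

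| Dimension | Kernels |
|---|---|
| $d=1$ | all |
| $d=2$ | those with $K(0)=\int K^2$ |
| $d=3$ | uniform kernels |
| $d\ge4$ | none |

*Under Assumption 3, a uniform kernel is valid if and only if $nh^4\to0$. A non-uniform kernel with $0\le K\le K(0)$ is valid if and only if $nh^4\to0$ and $nh^{2d}\to\infty$.*

**Proof.** Here $\nu=2$, so (3.11) reduces to $nh^4\to0$ and $\sqrt n\,m^{-r}\to0$. By (3.14), these conditions are compatible if and only if $d<2$ when $r=1$, and $d<3$ when $r=2$. When $r=\infty$, the condition $nh^4\to0$ is compatible with Assumption 3 if and only if $d<4$. Now apply Lemma 2.1. ■

In dimension one, Lopez's condition $nh^{3+\eta}/\log n\to\infty$ can thus be replaced by $nh^2\to\infty$ in our framework. For the usual smooth kernels, it cannot be weakened further.

### 3.5 The critical smoothness

Define
$$s^*(d)=\begin{cases}d/2,&d\le3,\\ \max(3d/5,\ d-2),&d\ge4.\end{cases}$$

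**Theorem 3.7** *There is a pair $(K,h)$ satisfying Assumption 3 which is valid for all laws satisfying Assumptions 1 and 2 with smoothness $s$ if and only if $s>s^*(d)$. In that case, the pair can be chosen so that*
$$\sup_{\phi\in\mathcal F}\Big|\int\phi\,d\hat F-\frac1n\sum_{i=1}^n\psi_\phi(O_i)\Big|=o_P(n^{-1/2})$$
*for each of these laws and each class $\mathcal F\subset\mathcal B$ of VC type. If only kernels with $r=1$ are allowed, or only the leave-one-out version, the same statements hold with $d$ in place of $s^*(d)$.*

**Proof.** Write $s^*=s^*(d)$.

*Sufficiency.* Take $h=n^{-1/(2\sigma)}$, so that $n^{-1/2}=h^\sigma$ and $m^{-1}=h^{2\sigma-d}$. If $d\le3$, use a uniform kernel and $d/2<\sigma<s\wedge2$. Then $b_n=O(h^{s\wedge2}+n^{-1})$.

If $d\ge4$, use a kernel with $r=3$ and $\nu\ge s$, and take $s^*<\sigma<s$. Since $s>2$, (3.9) gives
$$b_n=O\big(h^s+h^{2+2\sigma-d}+h^{6\sigma-3d}+n^{-1}\big).$$
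In both cases $b_n=o(n^{-1/2})$ uniformly over $\mathcal B$. Also $m$ is a power of $n$ with exponent in $(0,1)$, so the uniform version of Theorem 3.3 applies.

*Necessity.* Suppose that $(K,h)$ is valid for smoothness $s\le s^*$. Then (3.11) holds. We first show that
$$\sqrt n\,h^{s^*}\to\infty,\qquad\sqrt n\,h^{s^*\wedge2}/m\to0.\tag{3.15}$$
If $d\le3$, these two quantities are $m^{1/2}$ and $m^{-1/2}$.

If $d\ge4$, then $\sqrt n\,h^2\ge m^{1/2}\to\infty$, so (3.11) forces $\nu\ge4$. The kernel is therefore not uniform, and $r\le3$ by Lemma 2.1. Hence $\sqrt n\,m^{-3}\to0$, that is, $\sqrt n\,h^{3d/5}\to\infty$. Furthermore, $\sqrt n\,h^2/m\to0$ means that $\sqrt n\,h^{d-2}\to\infty$. This proves (3.15).

Choose $\omega\in\mathbb R^d$ with $\int K(u)\cos(\omega'u)du\le1/2$. The functions $p(z)=h^{s^*}\cos(\omega'z/h)$ are bounded in $C^{s^*}(\mathbb R^d)$, and they satisfy $\int_{\mathcal Z}|p^{[0]}-p|\ge ch^{s^*}$. By (3.15), the operators
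$$p\mapsto\sqrt n\,(p^{[0]}-p),\qquad C^{s^*}(\mathbb R^d)\to L^1(\mathcal Z),$$
have unbounded norms. Two applications of the uniform boundedness principle give a fixed $p\in C^{s^*}(\mathbb R^d)$ and a fixed $\varphi$ with $|\varphi|\le1$ such that $\sqrt n\int_{\mathcal Z}\varphi\,(p^{[0]}-p)$ is unbounded.

Use the law and the integrand in (3.13), with $f=2c_0+\epsilon p$ and $\epsilon>0$ small. This law has smoothness $s^*$, and also smoothness $s$. By (3.11) and (3.15), all terms of (3.9) except the first are $o(n^{-1/2})$. So $\sqrt n\,b_n$ is unbounded, a contradiction.

*The case $r=1$.* For sufficiency, take a kernel with $K(0)=0$ and $\nu\ge s$, and let $d<\sigma<s$. For necessity, (3.11) gives $\sqrt n/m\to0$. This implies (3.15) with $d$ in place of $s^*$, and the rest of the argument is unchanged. ■

## 4 Applications

### 4.1 Regression analysis

Let $X=Z$ and $Y\ge0$, and suppose that Assumptions 1 to 3 hold with $s=2$. Let $p(x)$ be a bounded vector of regressors, and put $D=\mathcal Z\times[0,\tau]$. Assume that $\Omega=\int_Dpp'\,dF$ is invertible. Define $\theta_0$ by
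$$\int_Dp(x)\{y-p(x)'\theta_0\}\,dF(x,y)=0,$$
and define $\hat\theta$ by the same equation with $\hat F$. This is the linear case of Lopez's least squares estimator. Put $\phi=\mathbf 1_D\,p\,(y-p'\theta_0)$. Theorem 3.3 gives
$$\hat\theta-\theta_0=\{\Omega^{-1}+o_P(1)\}\int\phi\,d\hat F.$$

Suppose that $d\le3$ and $nh^4\to0$. With a uniform kernel,
$$\sqrt n\,(\hat\theta-\theta_0)\Rightarrow\mathcal N\big(0,\ \Omega^{-1}\operatorname{Var}(\psi_\phi)\,\Omega^{-1}\big),$$
with no single-index assumption on the censoring. For $d=3$, the same bandwidths and a kernel with $r=1$ give instead
$$nh^3(\hat\theta-\theta_0)\to\Big\{\int K^2-K(0)\Big\}\,\Omega^{-1}\int\phi\,\gamma_1\,dF\quad\text{in probability}.$$
Since $nh^3=o(n^{1/4})$, the rate is then slower than $n^{-1/4}$ whenever the last integral is nonzero.

### 4.2 Data missing at random

Suppose that $Z$ is always observed, that $X$ is observed when $\delta=1$, and that $\mathbb P(\delta=1\mid X)=\pi(Z)$. Assume that $f,f\pi\in C^s(\mathcal U)$ and $\inf_{\mathcal U}f\pi>0$. For bounded $\varphi$ vanishing unless $Z\in\mathcal Z$, consider
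$$\frac1n\sum_i\frac{\delta_i\varphi(X_i)}{\hat\pi(Z_i)},\qquad\hat\pi(Z_i)=\frac{\sum_jK_{ij}\delta_j}{\sum_jK_{ij}} .$$
Attach artificial times as in (3.12). For uncensored observations, the product defining $\hat w_i$ then telescopes to $1/\hat\pi(Z_i)$. Apply Theorem 3.3 to $\varphi(x)\mathbf 1_{y\le2}$, once with $Y$ and once with $4-Y$, and add the two representations. This gives (3.8) with
$$\psi=\frac{\delta\varphi(X)}{\pi(Z)}-\Big(\frac\delta{\pi(Z)}-1\Big)E[\varphi(X)\mid Z]$$
and with twice the bias. All our counterexamples are of the form (3.12). Hence the conditions of Theorem 3.5, Corollary 3.6 and Theorem 3.7 are also necessary and sufficient for inverse probability weighting with a Nadaraya-Watson propensity score.

## 5 Conclusion

For smooth nonnegative kernels which are maximal at the origin, the restriction of Lopez's CLT to one dimension is a property of the estimator. A uniform kernel extends the CLT to dimension three, and signed kernels extend it to any dimension, given enough smoothness. Two positivity constraints determine how much is needed. Since $\int K^2\{K-K(0)\}^2>0$ for a non-uniform kernel, at most two powers of $1/(nh^d)$ can be cancelled, which gives the threshold $3d/5$. Since $\int\|u\|^2K^2>0$, a higher-order kernel leaves a term in $h^2/(nh^d)$, which gives the threshold $d-2$.

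We have not treated bandwidths with $nh^d=O(\log n)$, or integrands reaching the tail or the boundary. Theorem 3.7 concerns all bounded integrands, and a particular smooth integrand may require less smoothness of the law.

## 6 Technicalities

### 6.1 Proof of Lemma 2.1(iv)

Fix an integer $k\ge1$, and a $C^\infty$ kernel $K_*$ of order at least $k$. Let $\mathcal V$ be the space of even $C^\infty$ functions supported in the unit ball whose moments of degree $0,\dots,k-1$ vanish. It contains all sufficiently high iterated Laplacians of even test functions supported in the ball. So there is $a_0\in\mathcal V$ with $a_0(0)=1$, and every nonempty symmetric open subset of the ball supports a nonzero element of $\mathcal V$.

Take a nonzero $a\in\mathcal V$ with $a(0)=0$, and a nonzero $\tilde a\in\mathcal V$ supported in $\{a>0\}$. The polynomial $\lambda\mapsto\int(a+\lambda\tilde a)^3$ has a positive quadratic coefficient, so it is not identically zero. After multiplying by a constant, we obtain $a_1\in\mathcal V$ with $a_1(0)=0$ and $\int a_1^3=1$.

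For $0<\epsilon<1$, put
$$K(u)=K_*(u)+\alpha\,a_0(u/\epsilon)+\beta\,\epsilon^{-d/3}a_1(u/\epsilon).$$
This is a kernel of order at least $k$. As $\epsilon\to0$, uniformly for bounded $(\alpha,\beta)$,
$$K(0)-\int K^2\to\alpha+K_*(0)-\int K_*^2,$$
$$\int K^3-\Big(\int K^2\Big)^2\to\beta^3+\int K_*^3-\Big(\int K_*^2\Big)^2.$$
On a large square in the $(\alpha,\beta)$ plane, each limit has opposite signs on the corresponding pair of opposite sides. For small $\epsilon$, the Poincaré-Miranda theorem gives a point at which both left sides vanish. At this point $\mu_1=\mu_2=0$. A continuous kernel is not uniform, so $r=3$ by Lemma 2.1(i). ■

### 6.2 Proof of Lemma 3.1

(i) The number $L$ of points $Z_j$ within distance $h$ of $z$ is binomial with mean $O(m)$, and $|\xi_j|\le M/m$. For large $M_0$, Chernoff's bound gives $\mathbb P(\sum|\xi_j|>M_0)\le e^{-cm}$. Also,
$$\|E\hat N-N\|_\infty+\|E\hat R-R\|_\infty\le M(h^{s\wedge1}+n^{-1}).$$

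Split $K$ into its positive and negative parts. Then $\hat R$ is the difference of two monotone processes with bounded continuous means. Choose a grid in $[-\infty,\tau]$, of bounded cardinality, between whose consecutive points both means vary by at most $\rho/8$. By Bernstein's inequality, both processes are within $\rho/8$ of their means on the grid, outside an event of probability $Me^{-cm}$. Monotonicity then gives $\|\hat R-E\hat R\|_\infty\le\rho/2$, hence $\hat R\ge\rho$.

For the moments, symmetrize. Given the data, the symmetrized versions of $\hat N$ and $\hat R$ are partial sums of the $\xi_j$ with independent random signs. The inequalities of Doob and Khinchine bound the $L^q$ norms of their suprema by
$$M_q\Big\|\Big(\sum\xi_j^2\Big)^{1/2}\Big\|_q\le M_q\,m^{-1}\|L^{1/2}\|_q\le M_q\,m^{-1/2}.$$

(ii) On $\mathcal E$, $|\zeta+\hat R|\ge\rho/2$. The factors of $\Pi$ are therefore of the form $1+a_j$, with $|a_j|\le M/m$ and $\sum|a_j|\le M$. This gives analyticity and the first bound. It also gives
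$$\Pi(t,\zeta)=\exp\Big\{\int_{-\infty}^t\frac{d\hat N}{\zeta+\hat R}+O(m^{-1})\Big\}.$$
The integral differs from the exponent of $W(t,\zeta)$ by
$$\int_{-\infty}^t\Big(\frac1{\zeta+\hat R}-\frac1{\zeta+R}\Big)d\hat N+\int_{-\infty}^t\frac{d(\hat N-N)}{\zeta+R},$$
which is $O(\Delta)$ by (3.1). Adding or deleting one observation changes $\hat R$ and $\sum|\xi_j|$ by $O(1/m)$, which affects only the constants. ■

### 6.3 Proof of Lemma 3.4

Write $\phi_i=\phi(X_i,T_i)$. The superscript $(1)$ denotes a quantity computed without $O_1$, with the same $h$ and $m$. We first show that
$$\|U-U^{(1)}\|_q\le M_q\varepsilon_n.\tag{6.1}$$
We have
$$S-S^{(1)}=\delta_1\phi_1w_1^*+\sum_{i\ge2}\delta_i\phi_i\big(w_i^*-w_i^{*(1)}\big).\tag{6.2}$$
By Lemma 3.1, the first term equals $\delta_1\phi_1w(T_1,Z_1)$ up to $O(\varepsilon_n)$ in $L^q$.

Consider $i\ge2$ with $\delta_i\phi_i\ne0$. Compute $\Pi$, $\hat R$, $\mathcal E_i$ and $\Delta_i$ at $z=Z_i$, from the sample without $O_1$ and $O_i$. The weights $w^*$ are bounded, so the events $\mathcal E_i^c$ contribute $O(ne^{-cm/q})$ to the $L^q$ norm of (6.2). On $\mathcal E_i$, with $\xi=K_{i1}/m$, we have $w_i^{*(1)}=\Pi(T_i,\xi_0)$ and
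$$\frac{w_i^*}{w_i^{*(1)}}=\Big(1+\frac{\xi(1-\delta_1)\mathbf 1_{T_1<T_i}}{\xi_0+\hat R(T_1)}\Big)\frac{\Pi(T_1\wedge T_i,\xi_0+\xi)}{\Pi(T_1\wedge T_i,\xi_0)} .$$
Cauchy's estimate for the derivative of $\Pi-W$ gives
$$\Pi(t,\xi_0+\xi)-\Pi(t,\xi_0)=\xi\Big\{-w(t)\int_{-\infty}^t\frac{dN}{R^2}+O(\Delta_i)\Big\}.$$
Consequently,
$$w_i^*-w_i^{*(1)}=\frac{K_{i1}}m\{w(T_i,Z_i)\,\ell_i+O(\Delta_i)\},$$
where
$$\ell_i=\frac{(1-\delta_1)\mathbf 1_{T_1<T_i}}{R(T_1,Z_i)}-\int_{-\infty}^{T_1\wedge T_i}\frac{N(dt,Z_i)}{R(t,Z_i)^2}.$$

To sum the errors, let $I_i$ be the indicator of $\{Z_i\in\mathcal Z,\ \|Z_i-Z_1\|\le h\}$, and let $L=\sum_{i\ge2}I_i$. Given $O_1$, $L$ is binomial with mean $O(m)$. Lemma 3.1 applies to $\Delta_i$ given $(O_1,O_i)$. The Hölder and Cauchy-Schwarz inequalities give
$$E\Big(\sum_iI_i\Delta_i\Big)^q\le(EL^{2q-1})^{1/2}\Big(\sum_iE[I_i\Delta_i^{2q}]\Big)^{1/2}\le M_q(m\varepsilon_n)^q.$$
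The errors thus contribute $O(\varepsilon_n)$ in $L^q$.

The main term is $m^{-1}\sum_{i\ge2}K_{i1}\delta_i\phi_iw(T_i,Z_i)\ell_i$. Given $O_1$, its summands are independent, bounded by $M/m$, and nonzero with probability $O(m/n)$. By (3.2), Fubini's theorem and the evenness of $K$, its conditional mean is $(1-1/n)\eta_{\phi,h}(O_1)$. By Rosenthal's inequality, it differs from this mean by $O(m^{-1/2})$ in $L^q$. This proves (6.1), and by symmetry the same bound holds for $U-U^{(i)}$.

Finally, let $E_i$ denote conditional expectation given $O_1,\dots,O_i$. Since $U^{(i)}$ does not depend on $O_i$,
$$U-EU=\sum_{i=1}^n(E_i-E_{i-1})\big(U-U^{(i)}\big).$$
These martingale differences have $L^q$ norm at most $2M_q\varepsilon_n$. The inequalities of Burkholder and Minkowski complete the proof. ■
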